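# Worst-Case Guarantees and Their Limits for Online Min-Max DNN Partitioning and Multi-Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**—An edge server can speed up deep neural network (DNN) inference for many user equipments (UEs) by executing part of each model. Tang et al. showed how to divide one server resource so as to minimize the largest latency in a single batch. They left open the allocation of several resources, and worst-case guarantees when the system changes quickly. We treat both problems together. Latency functions change arbitrarily and are revealed at the start of each time slot. A slot costs the largest latency plus the Manhattan distance between consecutive allocations. We give deterministic algorithms whose competitive factors do not depend on the number of UEs, the size of the server or the depth of the DNNs. We also give lower bounds for randomized algorithms, which hold for sufficiently many UEs. With one indivisible resource and $1+\varepsilon$ times the offline capacity, the optimal competitive ratio is $\Theta(1/\varepsilon)$. With a fixed number $d\ge2$ of indivisible resources, the same spare capacity and arbitrary monotone latencies, the optimal factor on the offline latency is $\tilde\Theta(\varepsilon^{-(d-1)})$. Our factor on the offline reconfiguration cost is then $\tilde O(\varepsilon^{-(d+1)})$, so a gap remains for the ordinary ratio. With $d$ divisible resources whose speedup is at most linear, no spare capacity is needed and the optimal ratio is $\Theta(d)$.

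## I. Introduction

Mobile and Internet of Things devices increasingly run DNNs that are too heavy for their own processors. DNN partitioning [2] relieves a device by running the first layers locally and the remaining layers on an edge server. When many UEs share the server, their decisions are coupled through its cores, its bandwidth and its other resources.

Tang et al. [1] studied this coupling for one batch of tasks and one resource. Their measurements show that multi-core speedup is far from linear, so they assume only that it is increasing. Their Iterative Alternating Optimization (IAO) algorithm moves resource to the slowest UE until the largest latency is minimal. They name two problems for future work: allocating several resources jointly, and obtaining a worst-case guarantee online when the system changes very quickly. Running IAO again in every slot does not solve the second problem, because a tiny change in latency can cause a complete reallocation. Later work adds batch processing [3] or learns partition points from feedback [4], [5].

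Two lines of work in online algorithms come close to these problems.

1) *Optimization with switching costs.* The online problem is a metrical task system [6]. General algorithms [7] have a ratio that is polylogarithmic in the number of allocations, and thus polynomial in the number $n$ of UEs. Bansal and Coester [8] allocate one resource under a sum of monotone costs. They obtain $O(\log n)$ for convex costs on weighted stars, and a tight deterministic ratio of $\Theta(n)$ for non-convex costs on trees. Bhattacharya et al. [9] handle fractional packing and covering constraints with $1+\varepsilon$ augmentation, and their dependence on $1/\varepsilon$ is nearly linear and nearly tight. Their feasible sets are convex. A choice among DNN partitions is not.

2) *Caching.* With a cache that is $1+\varepsilon$ times larger than the offline cache, the optimal paging ratio is $\Theta(1/\varepsilon)$ for deterministic algorithms [10] and $\Theta(\log(1/\varepsilon))$ for randomized ones [11]. Requests for several pages at once appear in tree caching [12], dependency-aware caching [13] and file-bundle caching [14]. Coester et al. [15] show that randomization is of little use in block-aware caching with fetching costs. In these models there is one kind of space and no choice of execution plan.

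*We know of no earlier guarantee for the min-max objective with several resources and arbitrary monotone latencies that is independent of the number of UEs.*

We call an algorithm $(A,B)$-competitive if its cost is at most $A$ times the offline latency plus $B$ times the offline reconfiguration cost, up to an additive constant. Our contributions are as follows. All algorithms are deterministic. All lower bounds apply to randomized algorithms, hold for every fixed $B$, and require $n$ to be large. The notation $\tilde O$ and $\tilde\Theta$ hides powers of $\log(1/\varepsilon)$ and factors that depend only on $d$.

**Several indivisible resources.** For $d\ge2$ and capacity $1+\varepsilon$, our main algorithm achieves $A=\tilde O(\varepsilon^{-(d-1)})$ and $B=\tilde O(\varepsilon^{-(d+1)})$ for all monotone latency functions. For small $\varepsilon$, no algorithm achieves $A<\frac1{10}(32\varepsilon)^{-(d-1)}$ on this class. We do not determine the ordinary competitive ratio, which lies between the lower bound on $A$ and the upper bound on $B$.

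**One indivisible resource.** With capacity $1+\varepsilon$ and $\varepsilon\le1/4$, the optimal ratio lies between $1/(32\varepsilon)$ and $3+3/\varepsilon$. The lower bound holds in the model of [1] with one-layer DNNs. Hence the exponential gain that randomization gives in paging disappears under the min-max objective. Compared with the previous result, this also shows that a second resource costs only logarithmic factors in $A$, while each further resource costs a factor of about $1/\varepsilon$.

**Divisible resources.** If the resources are divisible and the speedup is at most linear, the optimal ratio without spare capacity lies between $d/400$ and $8d+4$.

Section II defines the problem. Section III presents the algorithms, and Section IV the lower bounds. Section V concludes. The longer proofs are in the appendices. The paper is theoretical and reports no experiments.

## II. System Model and Problem Formulation

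A server with $d$ resources serves $n$ UEs in slots $t=1,2,\dots$. Each resource has $\beta$ units. A *bundle* is a vector in $\mathbb N^d$, where $0\in\mathbb N$. In the *divisible model*, a bundle is a vector in $\mathbb R_{\ge0}^d$. An *allocation* gives one bundle to each UE. Vectors are compared and rounded coordinatewise, and $\mathbf 1$ is the all-ones vector. Table I lists the main notation.

**TABLE I: Main notation**

| Symbol | Meaning |
|---|---|
| $n,\ d,\ \beta$ | numbers of UEs, resources, and units of each resource |
| $\varepsilon$ | relative spare capacity of the online algorithm |
| $T_i^t(z)$ | latency of UE $i$ in slot $t$ with bundle $z$ |
| $U^t$ | largest latency in slot $t$ |
| $F^t,\ X^t,\ Y$ | online, offline and virtual allocations |
| $L,\ M$ | total latency and total reconfiguration cost |

### A. DNN Execution Latency Model

In each slot, a UE chooses among finitely many execution plans $s$, such as the partition points of its DNN. The model of [1] extends to $d$ resources as

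$$T_i^t(z)=\min_s\Big[\ell^t_{i,s}+\sum_{r=1}^d\frac{w^t_{i,s,r}}{\gamma_r(z_r)}\Big].\tag{1}$$

Here $\ell^t_{i,s}$ is the time that does not depend on shared resources, $w^t_{i,s,r}$ is the work placed on resource $r$, and $\gamma_r$ is an increasing speedup function with $\gamma_r(0)=0$. A term with zero work is zero. One plan is fully local, so the minimum is finite. An idle UE has latency zero. As in [1], choosing a plan has no separate cost.

Unless stated otherwise, we allow $T_i^t$ to be *any* finite, non-negative, non-increasing function of the bundle. This includes (1), and also plans that need a minimum amount of a resource such as memory.

### B. Problem Formulation

For an allocation $F=(f_1,\dots,f_n)$, let $U^t(F)=\max_iT_i^t(f_i)$. For a sequence of allocations starting from $F^0=0$, define

$$L(F)=\sum_tU^t(F^t),\qquad M(F)=\sum_t\|F^t-F^{t-1}\|_1 .$$

The term $M$ prices the Manhattan distance that [1] uses to analyze IAO. Any other price per unit can be absorbed by rescaling the latencies.

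An online algorithm sees the latency functions of slot $t$ and then chooses $F^t$, without knowing later slots. Its problem is

$$\mathbf P_{\rm on}:\quad\min\ L(F)+M(F)\quad\text{s.t.}\quad\sum_if_i^t\le(1+\varepsilon)\beta\,\mathbf 1\quad\forall t .$$

An offline sequence $X$ may depend on the entire input, but must satisfy $\sum_ix_i^t\le\beta\mathbf 1$. An algorithm is **$(A,B)$-competitive** if, for every input and every offline sequence,

$$\mathbb E\,[L(F)+M(F)]\le A\,L(X)+B\,M(X)+C .$$

The constant $C$ may depend on $n,d,\beta,\varepsilon$, but not on the input. The input does not depend on the algorithm's random choices. An $(A,A)$-competitive algorithm has *competitive ratio* $A$.

## III. Solving $\mathbf P_{\rm on}$: Raising the Straggler

We first give two properties shared by our algorithms. We then treat one resource, several resources, and divisible resources in turn.

### A. Structural Properties of $\mathbf P_{\rm on}$

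We use the continuous-time device of [6]. Identify slot $t$ with the interval $[t-1,t)$. The algorithm simulates a feasible, piecewise constant *virtual allocation* $Y$ during this interval. The *straggler* is the UE with the largest latency under $Y$, with ties broken by index. The simulation *accrues latency* at rate $U^t(Y)$.

The real allocation $F^t$ is the one with the least $U^t$ among those held during the interval. In all our algorithms, $Y$ changes finitely often in a slot, because the rate is at most $U^t(0)$.

**Property 1.** *$L(F)+M(F)$ is at most the accrued latency plus the Manhattan length of the path of $Y$, started from $0$.*

*Proof.* The minimum of $U^t(Y)$ over a slot is at most its average. The real allocations form a subsequence of the virtual ones, so the triangle inequality bounds $M(F)$. ∎

Fix an offline sequence $X$ and a time interval $I$. Let $\bar X=(\bar x_1,\dots,\bar x_n)$ be the coordinatewise maximum of $X^t$ over the slots that meet $I$. Let $M_I$ be the offline movement between these slots, and let $L_I$ be the integral of $U^t(X^t)$ over $I$. Over disjoint intervals, the $L_I$ sum to at most $L(X)$ and the $M_I$ to at most $M(X)$.

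**Property 2.** *(a) $\sum_i\bar x_i\le(\beta+M_I)\mathbf 1$ and $\|\bar X\|_1\le d\beta+M_I$. (b) The latency accrued at those moments of $I$ when the straggler $i$ has $Y_i\ge\bar x_i$ is at most $L_I$.*

*Proof.* Each entry of $\bar X$ exceeds its value in the first slot by at most its total movement. This gives (a). At a moment described in (b), $U^t(Y)=T_i^t(Y_i)\le T_i^t(x_i^t)\le U^t(X^t)$. ∎

### B. The Algorithm for One Resource

Like IAO, Alg. 1 gives resource to the straggler, but only as fast as the straggler accumulates latency. Its counters and resets are standard in caching; see, e.g., [12].

> **Algorithm 1: Straggler Credit**
>
> 1. Start a phase by setting all credits $c_i$ to $0$.
> 2. Hold $Y_i=\lfloor c_i\rfloor$. Increase the straggler's credit at rate $U^t(Y)$.
> 3. When $\sum_ic_i=(1+\varepsilon)\beta$, go to step 1.

**Theorem 1.** *For one indivisible resource and $\varepsilon>0$, Alg. 1 has competitive ratio $3+3/\varepsilon$.*

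*Proof.* A phase accrues latency at most $(1+\varepsilon)\beta$. It moves at most $2(1+\varepsilon)\beta$, including the reset.

Consider a completed phase $I$ with final credits $c_i$. Since $\bar x_i$ is an integer, $Y_i\ge\bar x_i$ holds once the credit of UE $i$ reaches $\bar x_i$. Property 2 gives

$$L_I\ge\sum_i(c_i-\bar x_i)^+\ge\varepsilon\beta-M_I .$$

The phase therefore costs at most $(3+3/\varepsilon)(L_I+M_I)$. Sum over the phases, use Property 1, and charge the last phase to the additive constant. ∎

### C. The Algorithm for Several Resources

With $d\ge2$, a straggler does not reveal which resource it lacks. Raising all its resources equally can waste a constant fraction of the capacity. The algorithm must instead search for the shapes of all $n$ bundles at once, while remaining feasible.

We keep a probability distribution over allocations that the offline sequence might be using. We then seek a single allocation in which *every* UE dominates its random offline bundle with probability at least $p$. Whichever UE becomes the straggler, a $p$ fraction of the candidates then share its latency. The next proposition shows that $p\approx\varepsilon^{d-1}$ is affordable, and it is the source of our exponent.

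**Proposition 1.** *Let $d\ge2$ and $K\ge2$ be integers, and let $p=1/(4dK^{d-1})$. Let $Z$ be a finitely supported random vector in $\mathbb R^d_{\ge0}$. Define*

$$\sigma(z)=\min\{u\ge0:\ \Pr[Z\le z+u\mathbf 1]\ge p\}.$$

*Then*

$$\mathbb E\,\sigma(Z)\le\frac{2(1+\ln K)}{K}\;\mathbb E\|Z\|_\infty .$$

*Proof.* See Appendix A. ∎

Let $0<\varepsilon\le1$ and $\delta=\varepsilon/(13d)$. Let $K\ge2$ be the least integer with $(1+\ln K)/K\le\delta$, and take $p$ as in Proposition 1. Let $\mathcal X$ be the set of integer allocations with $\sum_ix_i\le(1+\delta)\beta\mathbf 1$.

The algorithm runs in phases, each made of epochs. For each UE it maintains two objects:

- a *penalty* function $P_i:\mathbb N^d\to\mathbb R_{\ge0}$, and we write $P(X)=\sum_iP_i(x_i)$;
- a *scale* $\mu_i$ from the set $\{2^j\beta/n:j\in\mathbb N\}$.

For a scale $\nu$ and a distribution $\pi$ on $\mathcal X$, let $\pi_{i,\nu}$ be the law of $\lceil x_i/(\delta\nu)\rceil$. Let $\omega$ be the distribution on $\mathbb N^d$ given by $\omega(c)=\prod_r\frac1{(c_r+1)(c_r+2)}$. Define

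$$J(\pi)=\mathbb E_\pi P(X)+\sum_i\ \sum_{\text{scales }\nu\le\mu_i}\nu\,\mathrm{KL}(\pi_{i,\nu}\,\|\,\omega),\tag{2}$$

where KL is the relative entropy. Entropic regularization of marginals is a known technique [16], [17]. Here each UE is weighted by its own scale, which removes the dependence on $n$ and $\beta$.

> **Algorithm 2: Regularized Straggler Raising**
>
> 1. Start a phase by setting $P_i\equiv0$ and $\mu_i=\beta/n$ for all $i$.
> 2. Start an epoch by finding a minimizer $\pi$ of $J$.
> 3. For $X\in\mathcal X$, write $\hat x_i=\delta\mu_i\lceil x_i/(\delta\mu_i)\rceil$. Let $\sigma_i$ be the function of Proposition 1 for the law of $\hat x_i$ under $\pi$.
> 4. Choose $X\in\mathcal X$ that minimizes $\sum_i\sigma_i(\hat x_i)$. Set $y_i=\hat x_i+\sigma_i(\hat x_i)\mathbf 1$ and $h_i=0$ for all $i$.
> 5. Hold $Y_i=\lfloor y_i+h_i\mathbf 1\rfloor$. Increase the straggler's $h_i$ at rate $\delta\,U^t(Y)$, until $\sum_ih_i=\delta\beta$.
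> 6. For each $i$ and $z$, add to $P_i(z)$ the length of $\{u\in[0,h_i]:z\le y_i+u\mathbf 1\}$. Double each $\mu_i$ until $\mu_i\ge h_i$.
> 7. If $\min_{X\in\mathcal X}P(X)\ge\beta$, go to step 1. Otherwise go to step 2.

Alg. 2 uses only the identity and latency of the straggler at the allocations it simulates. Steps 2, 4 and 7 can be written over the knapsack graph whose nodes record a UE and the load used so far. They become one convex flow problem and two shortest-path problems, of size polynomial in $n$ and $\beta$ for fixed $d$. We analyze exact solutions and make no further claim about running time.

### D. Competitive Analysis

The next two propositions show that Alg. 2 is feasible and that its phases are short.

**Proposition 2.** *At the start of every epoch,*

$$\sum_i\mu_i\le6d\beta\qquad\text{and}\qquad 0\le\min J\le25d^2\beta\ln(6/\delta).$$

*Moreover, $\sum_iY_i\le(1+\varepsilon)\beta\mathbf 1$ at all times.*

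*Proof.* See Appendix B. ∎

**Proposition 3.** *A phase has at most $E^*=51d^2\ln(6/\delta)/(p\delta)$ epochs.*

*Proof.* See Appendix C. ∎

**Theorem 2.** *For $d\ge2$ indivisible resources and $0<\varepsilon\le1$, Alg. 2 is $(A,A/\delta^2)$-competitive with*

$$A=1020\,d^4K^{d-1}\ln(6/\delta).$$

*For fixed $d$, this gives $A=O(\varepsilon^{-(d-1)}\log^d(2/\varepsilon))$ and $B=O(\varepsilon^{-(d+1)}\log^d(2/\varepsilon))$.*

*Proof.* An epoch accrues latency at most $\beta$. Within an epoch $Y$ only increases. Routing the path through $0$ between epochs therefore bounds the movement per epoch by $2d(1+\varepsilon)\beta\le4d\beta$. Hence a phase costs at most $5d\beta E^*$.

Consider a completed phase $I$. If $M_I\le\delta\beta$, then $\bar X\in\mathcal X$ by Property 2(a), and step 7 gives $P(\bar X)\ge\beta$. Since $\bar x_i$ is integral, $\bar x_i\le y_i+h_i\mathbf 1$ implies $\bar x_i\le Y_i$. Property 2(b) and the rate in step 5 then give $P(\bar X)\le\delta L_I$. Whether or not $M_I\le\delta\beta$, it follows that

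$$\beta\le\delta L_I+M_I/\delta .$$

Summing over the phases and using Property 1,

$$L(F)+M(F)\le5dE^*\big(\delta L(X)+M(X)/\delta+\beta\big).$$

Finally, $5d\delta E^*=A$ and $K=O(\delta^{-1}\log\delta^{-1})$. ∎

### E. Divisible Resources without Spare Capacity

We say that the speedup is *at most linear* if $T_i^t(z/c)\le c\,T_i^t(z)$ for all bundles $z$ and all $c\ge1$. In (1), this holds whenever each $\gamma_r(u)/u$ is non-increasing. In this case we can pay for missing capacity with latency. As in dominant resource fairness [19], we measure a bundle by its largest coordinate.

**Theorem 3.** *For $d$ divisible resources with at most linear speedup, there is a deterministic $(8d+4,\,4)$-competitive algorithm with $\varepsilon=0$.*

*Proof.* Run Alg. 1 with two changes. First, a phase ends when $\sum_ic_i=2d\beta$. Second, $Y_i=\hat c_i\mathbf 1/(2d+1)$, where $\hat c_i$ is the least multiple of $\beta/n$ strictly above $c_i$. This is feasible because $\sum_i\hat c_i\le(2d+1)\beta$. A phase accrues latency at most $2d\beta$ and moves at most $2d\beta$.

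Whenever the straggler has $c_i\ge\|\bar x_i\|_\infty$, we have $T_i^t(Y_i)\le(2d+1)T_i^t(x_i^t)$. For a completed phase with final credits $c_i$, Property 2(a) therefore gives

$$(2d+1)L_I\ge\sum_i(c_i-\|\bar x_i\|_\infty)^+\ge d\beta-M_I .$$

So the phase costs at most $4(2d+1)L_I+4M_I$. Sum over the phases. ∎

## IV. Optimality Analysis

We now bound $A$ from below for every fixed $B$. Taking $B$ equal to the stated bound gives the same lower bound for the competitive ratio.

A slot costs a maximum rather than a sum, so many UEs can be slow in one slot for the price of one. An offline sequence can arrange for its slow UEs to be slow together. Our inputs make this arrangement impossible to predict. They probe a hidden structure along lines, an idea taken from locally decodable codes [18].

### A. One Resource

**Theorem 4.** *Let $d=1$ and $0<\varepsilon\le1/4$. For every $B$ there are $n$ and $\beta$ for which every randomized $(A,B)$-competitive algorithm has $A\ge1/(32\varepsilon)$. This holds in model (1) with one-layer DNNs and any increasing speedup function.*

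*Proof.* See Appendix D. ∎

Theorems 1 and 4 show that the optimal ratio is $\Theta(1/\varepsilon)$, with or without randomization.

### B. Several Resources

The remaining bounds follow from one general statement. It turns a symmetric family of latency functions that defeats half of the UEs *separately* into a random input that defeats every online algorithm.

Let $G$ be a finite group. Suppose we are given bundles $b_g$ and latency functions $T_g$ for $g\in G$, a background latency function $T_\circ$, and numbers $\rho,\kappa>0$. In the divisible model we require $T_\circ\equiv0$. Call a bundle $z$ *weak* if there is a $g$ such that $T_g(z')\ge\rho$ for all bundles $z'$ with $\|z'-z\|_1<\kappa$.

**Proposition 4.** *Suppose that the following conditions hold.*

1. *The average of the bundles $b_g$ is $\bar b\,\mathbf 1$.*
2. *For all $g$, we have $T_g\ge T_\circ$ and $T_\circ(b_g)=0$.*
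3. *$T_g(b_{g'})=\psi(g^{-1}g')$ for a function $\psi$ on $G$ with average $\bar\psi>0$.*
4. *For every $n$, if bundles $z_1,\dots,z_n$ satisfy $\sum_i\|z_i\|_1\le(1+\varepsilon)d\bar bn$ and $T_\circ(z_i)<\rho$ for all $i$, then at least half of them are weak.*

*Then for every $B$ there is an $n$ such that, with $\beta=\bar bn$, every randomized $(A,B)$-competitive algorithm has $A\ge\rho/(10\bar\psi)$. The input uses only a positive multiple of the given functions.*

*Proof.* See Appendix E. ∎

**Theorem 5.** *Let there be $d\ge2$ indivisible resources, and let $0<\varepsilon\le1/4$. For every $B$ there are $n$ and $\beta$ for which every randomized algorithm that is $(A,B)$-competitive on all monotone latency functions has $A\ge\frac1{10}(32\varepsilon)^{-(d-1)}$.*

*Proof.* See Appendix F. ∎

The factor $A$ in Theorem 2 is therefore optimal up to $O(\log^d(2/\varepsilon))$ for fixed $d$. Theorem 5 uses plans with sharp minimum requirements. Theorem 3 shows that the exponential dependence on $d$ disappears for divisible resources with at most linear speedup. The linear dependence in that theorem is necessary.

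**Theorem 6.** *Let there be $d$ divisible resources, and let $\varepsilon=0$. For every $B$ there are $n$ and $\beta$ for which every randomized $(A,B)$-competitive algorithm has $A\ge d/400$. This holds in model (1) with $\gamma_r(u)=u$.*

*Proof.* See Appendix G. ∎

## V. Conclusion

We have given worst-case guarantees for online min-max DNN partitioning with reconfiguration costs. For one indivisible resource with spare capacity, and for divisible resources with at most linear speedup, the competitive ratios are optimal up to constants. For a fixed number of indivisible resources with spare capacity and arbitrary monotone latencies, the factor on the offline latency is optimal up to logarithms.

Two questions remain open. For $d\ge2$, the ordinary competitive ratio lies between $\varepsilon^{-(d-1)}$ and $\varepsilon^{-(d+1)}$, up to logarithms and factors that depend on $d$. Also, our lower bounds use a number of UEs that is at least exponential in the bound. Randomization may therefore still help for moderate $n$, including the case of one indivisible resource with no spare capacity.

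## Appendix A: Proof of Proposition 1

Let $m=\mathbb E\|Z\|_\infty$. The case $m=0$ is trivial, so assume $m>0$. By Markov's inequality, $\Pr[Z\le2m\mathbf 1]\ge1/2\ge p$. Hence $\sigma\le2m$ everywhere, and $\sigma(z)>0$ implies $z_r<2m$ for some $r$.

Fix $h\in(0,2m]$. Call a support point $z$ *bad* if $\sigma(z)>h$ and $\|z\|_\infty<Kh$. We sort the bad points into *tubes*. For a bad $z$, take the first $r$ with $z_r<2m$, and call the cyclically next coordinate *free*. The tube of $z$ records $r$ and the values $\lfloor z_a/h\rfloor$ for all coordinates $a$ other than the free one. The number of tubes is at most

$$d\,\lceil2m/h\rceil K^{d-2}\le4dmK^{d-2}/h .$$

In each tube, choose a bad point $z$ with the largest free coordinate. Then $z+h\mathbf 1$ dominates every bad point in the tube. Since $\sigma(z)>h$, these points have total probability less than $p$. Adding the Markov bound for $\|Z\|_\infty\ge Kh$ gives

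$$\Pr[\sigma(Z)>h]\le\frac{4dmK^{d-2}p}{h}+\frac m{Kh}=\frac{2m}{Kh}.$$

Therefore

$$\mathbb E\,\sigma(Z)\le\int_0^{2m}\min\Big\{1,\frac{2m}{Kh}\Big\}\,dh=\frac{2m(1+\ln K)}K .\qquad∎$$

## Appendix B: Proof of Proposition 2

At the start of an epoch, steps 1 and 7 guarantee that some $X\in\mathcal X$ has $P(X)<\beta$. Every member of $\mathcal X$ has $\ell_1$ norm at most $2d\beta$.

*Scales.* Either $\mu_i=\beta/n$, or $\mu_i<2h_i$ for the final value $h_i$ of an earlier epoch in the phase. Since $y_i\ge0$, that epoch added at least $h_i-\|x_i\|_\infty$ to $P_i(x_i)$. In both cases,

$$\mu_i\le\beta/n+2P_i(x_i)+2\|x_i\|_1 .$$

Summing over $i$ gives $\sum_i\mu_i\le3\beta+4d\beta\le6d\beta$.

*Objective.* All terms of (2) are non-negative. For the upper bound, evaluate $J$ at the point mass on $X$. For $\nu=2^{-j}\mu_i$, the relative entropy is at most

$$2\sum_r\ln\Big(3+\frac{2^jx_{i,r}}{\delta\mu_i}\Big)\le2\sum_r\Big(\ln\frac3\delta+j\ln2+\frac{x_{i,r}}{\mu_i}\Big).$$

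Multiply by $2^{-j}\mu_i$ and sum over $j\ge0$, using $\sum_j2^{-j}=\sum_jj2^{-j}=2$. The contribution of UE $i$ to the entropy terms is at most $4d\mu_i\ln(6/\delta)+4\|x_i\|_1$. Thus

$$\min J\le\beta+24d^2\beta\ln(6/\delta)+8d\beta\le25d^2\beta\ln(6/\delta),$$

because $d\ge2$ and $\ln(6/\delta)>5$.

*Feasibility.* Every allocation in $\mathcal X$ satisfies $\hat x_i\le x_i+\delta\mu_i\mathbf 1$. Hence

$$\sum_i\mathbb E_\pi\|\hat x_i\|_\infty\le2d\beta+6d\delta\beta\le3d\beta .$$

By Proposition 1 and the choice of $K$, we have $\mathbb E_\pi\sum_i\sigma_i(\hat x_i)\le6d\delta\beta$. The minimizer in step 4 does at least as well as this average. The load of each resource is therefore at most

$$\underbrace{(1+\delta)\beta}_{\text{chosen allocation}}+\underbrace{6d\delta\beta}_{\text{rounding}}+\underbrace{6d\delta\beta}_{\text{shifts}}+\underbrace{\delta\beta}_{\text{raises}}\le(1+13d\delta)\beta=(1+\varepsilon)\beta .\qquad∎$$

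## Appendix C: Proof of Proposition 3

Fix a completed epoch. Let $J,\pi,\mu_i$ be as at its start, let $h_i$ be the final raises, and let $J'$ be the objective after step 6. Write $\pi_i$ for $\pi_{i,\mu_i}$, and similarly for other distributions.

We first show that every distribution $\pi'$ on $\mathcal X$ satisfies

$$J(\pi')\ge J(\pi)+\sum_i\mu_i\,\mathrm{KL}(\pi'_i\|\pi_i).\tag{3}$$

For $\theta\in(0,1)$, distributions $a,b$, and $c=(1-\theta)a+\theta b$, we have the identity

$$(1-\theta)\mathrm{KL}(a\|\omega)+\theta\,\mathrm{KL}(b\|\omega)=\mathrm{KL}(c\|\omega)+(1-\theta)\mathrm{KL}(a\|c)+\theta\,\mathrm{KL}(b\|c).$$

Apply it to each entropy term of (2), with $\pi^\theta=(1-\theta)\pi+\theta\pi'$, and drop non-negative terms. Since $\pi$ is a minimizer,

$$J(\pi)\le J(\pi^\theta)\le(1-\theta)J(\pi)+\theta J(\pi')-\theta\sum_i\mu_i\,\mathrm{KL}(\pi_i'\|\pi_i^\theta).$$

Subtract $(1-\theta)J(\pi)$, divide by $\theta$, and let $\theta\to0$. This proves (3).

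Let $\mathcal E_i$ be the event $\hat x_i\le y_i$. It depends only on $\lceil x_i/(\delta\mu_i)\rceil$, and $\pi_i(\mathcal E_i)\ge p$ by step 4. On this event $x_i\le y_i$, so step 6 adds $h_i$ to $P_i(x_i)$. New scales only add non-negative terms to (2). Together with (3), this gives

$$J'(\pi')\ge J(\pi)+\sum_i\big[h_i\,\pi_i'(\mathcal E_i)+\mu_i\,\mathrm{KL}(\pi_i'\|\pi_i)\big].$$

The Gibbs inequality states that $\mathbb E_a\phi+\mathrm{KL}(a\|b)\ge-\ln\mathbb E_be^{-\phi}$. Applied with $\phi=(h_i/\mu_i)1_{\mathcal E_i}$, it bounds the $i$-th bracket from below by

$$-\mu_i\ln\big(1-p(1-e^{-h_i/\mu_i})\big)\ge p\mu_i(1-e^{-h_i/\mu_i})\ge\tfrac p2\min\{h_i,\mu_i\}.$$

Therefore

$$\min J'\ge\min J+\frac p2\sum_i\min\{h_i,\mu_i\}.\tag{4}$$

Now suppose that epoch $E+1$ of the phase starts. The first $E$ epochs have total raise $E\delta\beta$. We bound two kinds of raises separately.

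By (4) and Proposition 2, the raises with $h_i\le\mu_i$ sum to at most $50d^2\beta\ln(6/\delta)/p$.

Each raise with $h_i>\mu_i$ moves UE $i$ to a larger scale, which is at least $h_i$. Scales grow geometrically, so these raises sum to at most twice the current value of $\sum_i\mu_i$. By Proposition 2, this is at most $12d\beta$.

It follows that

$$E+1\le\frac{50d^2\ln(6/\delta)}{p\delta}+\frac{12d}\delta+1\le E^* .\qquad∎$$

## Appendix D: Proof of Theorem 4

We construct a random input. By fixing the algorithm's random bits, it suffices to bound the expected cost of a deterministic algorithm.

*Input.* By Bertrand's postulate, there is a prime $q$ with $1/(4\varepsilon)\le q\le1/(2\varepsilon)$. Choose an integer $D\ge\max\{2,\,24B+1\}$. The UEs are the $n=q^D$ points of $\mathbb F_q^D$, and $\beta=n-n/q$.

An *active* UE has a one-layer DNN with local latency $1$ and offloaded latency $\gamma(1)/(q\gamma(z))$. Its latency is thus $1$ with no units, and at most $1/q$ with at least one unit. All other UEs are idle.

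The input consists of rounds. Each round draws an independent, uniformly random direction. It has one slot for each of the $n/q$ lines in that direction, and in that slot the UEs on the line are active.

*Online cost.* Let $H$ be the set of UEs with no units at the start of a round. Then

$$|H|\ge n-(1+\varepsilon)\beta\ge n/q-\varepsilon n\ge n/(2q).$$

Consider a line of the round that meets $H$. Either its slot has latency $1$, or a UE on it has received a unit during the round. These lines are disjoint, so the round costs at least the number of them.

The direction is independent of $H$. Let $N$ be the number of points of $H$ on a uniformly random line, and let $\lambda=\mathbb EN=q|H|/n\ge1/2$. A random pair of distinct points on this line is a uniform pair of distinct points of the space. Hence

$$\mathbb E[N(N-1)]=q(q-1)\frac{|H|(|H|-1)}{n(n-1)}\le\lambda^2 .$$

By the Cauchy–Schwarz inequality, $\Pr[N>0]\ge\lambda^2/(\lambda+\lambda^2)\ge1/3$. So a round has expected cost at least $n/(3q)$.

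*Offline cost.* Group the rounds into blocks of $D-1$. The directions of a block lie in some hyperplane $W$ through the origin. During the block, give one unit to each of the $\beta$ UEs outside $W$.

Every line of the block is contained in $W$ or disjoint from it, and $n/q^2$ lines per round are contained in it. The offline latency per round is therefore at most $n/q^2+(n/q)(1/q)=2n/q^2$. Changing the hyperplane moves at most $2n/q$.

*Comparison.* Let the number of blocks grow, so that the additive constant and the initial move become negligible. Competitiveness requires

$$\frac13\le\frac{2A}q+\frac{2B}{D-1}\le\frac{2A}q+\frac1{12}.$$

Hence $A\ge q/8\ge1/(32\varepsilon)$. ∎

## Appendix E: Proof of Proposition 4

Multiply all latency functions by $\kappa/\rho$. This preserves $\rho/\bar\psi$ and lets us assume $\rho=\kappa$. As in Appendix D, it suffices to consider a deterministic algorithm on a random input.

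*Input.* Let $q=|G|$, and choose an integer $D\ge\max\{1,\,80d\bar bB/\rho\}$. The UEs are the $n=q^{D+1}$ tuples $v\in G^{D+1}$. A *$j$-line* is a maximal set of UEs that agree in all coordinates except the $j$-th.

The input consists of independent blocks of $D$ rounds. Round $j$ of a block draws a uniformly random function $\phi_j:G\to G$. Put

$$\Pi_j(v)=\phi_1(v_1)\cdots\phi_j(v_j).$$

The round has one slot for each pair consisting of a $j$-line and an element $a\in G$, so it has $n$ slots. In such a slot, each UE $v$ on the line has latency function $T_{\Pi_j(v)a}$. All other UEs have $T_\circ$.

*Offline cost.* Throughout the block, give UE $v$ the bundle indexed by $\Pi_D(v)\,v_{D+1}$. The last coordinate makes all indices equally frequent, so condition 1 shows that each load is exactly $\beta$.

On a $j$-line, this index equals $\Pi_j(v)\eta$ for an element $\eta$ that is constant along the line. By condition 3, all UEs of the line have latency $\psi(a^{-1}\eta)$ in slot $a$. By condition 2, all other UEs have latency $0$. Summing over $a$ and over the lines, a round has offline latency $n\bar\psi$. The offline movement is at most $2d\beta=2d\bar bn$ per block.

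*Online cost.* Call an allocation *valid* if it respects the online capacity and each of its bundles has $T_\circ<\rho$. The offline allocation is valid. Let $F^-$ be the online allocation before round $j$, and let $F^*$ be a valid allocation closest to $F^-$ in $\ell_1$ distance, chosen by a fixed rule. In the indivisible model there are finitely many candidates, and in the divisible model $F^*=F^-$.

By condition 4, at least $n/2$ UEs have weak bundles in $F^*$. Fix a witness $g_v$ for each of them. These choices are made before $\phi_j$ is drawn. Such a UE $v$ *marks* the slot of its line with $a=\Pi_j(v)^{-1}g_v$, in which its latency function is $T_{g_v}$.

The UEs of a $j$-line have distinct coordinates $v_j$. Given the past, their marks are therefore independent and uniform in $G$. A line with $u\le q$ weak UEs has an expected number of marked slots equal to $q(1-(1-1/q)^u)\ge u/2$. Hence the total number $Q$ of marked slots satisfies $\mathbb EQ\ge n/4$.

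We claim that the round costs at least $\rho Q/2$. If no allocation used in the round is valid, then $T_g\ge T_\circ$ shows that every slot has latency at least $\rho$, and the claim follows.

Otherwise, the online movement $m$ in the round satisfies $m\ge\|F^--F^*\|_1$. For each marked slot, choose one UE $v$ that marks it. Different slots yield different UEs. By weakness, either the slot has latency at least $\rho$, or the bundle of $v$ in that slot is at distance at least $\rho$ from $f_v^*$. This distance is at most the movement of $v$ in the round plus $\|f_v^--f_v^*\|_1$. Summing over the marked slots,

$$\rho Q\le(\text{latency of the round})+m+\|F^--F^*\|_1\le(\text{latency of the round})+2m .$$

This proves the claim. A round therefore has expected cost at least $\rho n/8$.

*Comparison.* As the number of blocks grows, competitiveness requires

$$\frac\rho8\le A\bar\psi+\frac{2d\bar bB}D\le A\bar\psi+\frac\rho{40}.$$

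Hence $A\ge\rho/(10\bar\psi)$. ∎

## Appendix F: Proof of Theorem 5

Let $R=\lfloor1/(4\varepsilon)\rfloor\ge1$, and let $\Lambda$ be the set of vectors in $\{-R,\dots,R\}^d$ whose coordinates sum to zero. For $u\in\{0,\dots,R\}^{d-1}$, the vectors

$$(u_1,\ u_2-u_1,\ \dots,\ u_{d-1}-u_{d-2},\ -u_{d-1})$$

are distinct members of $\Lambda$. Hence $|\Lambda|\ge(R+1)^{d-1}\ge(4\varepsilon)^{-(d-1)}$.

Let $S\subseteq\Lambda$ be maximal among the sets that contain $0$, are closed under negation, and have pairwise $\ell_1$ distances greater than $d$. Every $z\in\Lambda$ is within distance $d$ of $S$, since otherwise both $z$ and $-z$ could be added.

A point of $\Lambda$ is determined by its first $d-1$ coordinates. So at most $2^{d-1}\binom{2d-1}{d-1}\le8^{d-1}$ points of $\Lambda$ lie within distance $d$ of a given point of $S$. Therefore

$$q:=|S|\ge(32\varepsilon)^{-(d-1)} .$$

Index $S=\{z_g\}$ by a cyclic group $G$ of order $q$, and put $b_g=R\mathbf 1+z_g$. These bundles have average $R\mathbf 1$. They all have $\ell_1$ norm $dR$, so they are pairwise incomparable. Define two kinds of latency functions:

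- $T_\circ(z)=0$ if $z$ dominates some $b_{g'}$, and $T_\circ(z)=1$ otherwise;
- $T_g(z)=0$ if $z$ dominates some $b_{g'}$ with $g'\ne g$, and $T_g(z)=1$ otherwise.

These functions are non-increasing, and $T_g(b_{g'})$ is the indicator of $g=g'$. Conditions 1–3 of Proposition 4 hold with $\bar b=R$ and $\bar\psi=1/q$.

Take $\rho=\kappa=1$. Since bundles are integral, a bundle that dominates exactly one $b_g$ is weak. A bundle that dominates both $b_g$ and $b_{g'}$, with $g\ne g'$, has norm at least

$$dR+\tfrac12\|z_g-z_{g'}\|_1>dR+d/2\ge(1+2\varepsilon)dR .$$

In condition 4, every bundle dominates some $b_g$ and so has norm at least $dR$. The average norm is at most $(1+\varepsilon)dR$. Hence at most half of the bundles dominate two of the $b_g$, and the others are weak. Proposition 4 gives $A\ge q/10$. ∎

## Appendix G: Proof of Theorem 6

Let $G$ be the symmetric group on $\{1,\dots,d\}$. The bundle $b_g$ has $1/(j(j+1))$ in coordinate $g(j)$, so $\bar b=1/(d+1)$. Let $T_\circ\equiv0$ and

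$$T_g(z)=\min\Big\{d,\ \min_{j\le\lceil d/2\rceil}\frac1{z_{g(j)}}\Big\}.$$

This is model (1) with linear speedup. The UE may run locally in time $d$, or place one unit of work on any one of $\lceil d/2\rceil$ available resources.

The value $T_g(b_{g'})$ depends only on $g^{-1}g'$. Its average is at most $\mathbb E[I(I+1)]$, where $I$ is the least element of a uniformly random $\lceil d/2\rceil$-subset of $\{1,\dots,d\}$. Since $\Pr[I>j]\le2^{-j}$,

$$\bar\psi\le\sum_{j\ge0}2(j+1)2^{-j}=8 .$$

In condition 4, the average norm of the bundles is at most $d\bar b<1$. So at least half of them have norm at most $2$. In such a bundle, each of the $\lceil d/2\rceil$ smallest coordinates is at most $2/(\lfloor d/2\rfloor+1)\le4/d$.

Choose $g$ so that these are the available resources. Within distance $\kappa=1/d$ of the bundle, they remain at most $5/d$, so $T_g\ge d/5$. The bundle is therefore weak with $\rho=d/5$. Proposition 4 gives $A\ge d/400$. ∎

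## References

[1] X. Tang, X. Chen, L. Zeng, S. Yu, and L. Chen, "Joint multi-user DNN partitioning and computational resource allocation for collaborative edge intelligence," arXiv:2007.09072, 2020.

[2] Y. Kang et al., "Neurosurgeon: Collaborative intelligence between the cloud and mobile edge," in *Proc. ASPLOS*, 2017.

[3] W. Shi, S. Zhou, Z. Niu, M. Jiang, and L. Geng, "Multi-user co-inference with batch processing capable edge server," arXiv:2206.06304, 2022.

[4] L. Zhang, L. Chen, and J. Xu, "Autodidactic Neurosurgeon: Collaborative deep inference for mobile edge intelligence via online learning," arXiv:2102.02638, 2021.

[5] Z. Wu, Z. Zhang, C. Lin, Z. Xu, and J. Liu, "CANS: Accelerating multiuser collaborative edge inference via cooperative autodidactic NeuroSurgeon," arXiv:2606.09175, 2026.

[6] A. Borodin, N. Linial, and M. Saks, "An optimal on-line algorithm for metrical task system," *J. ACM*, vol. 39, no. 4, 1992.

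[7] S. Bubeck, M. B. Cohen, J. R. Lee, and Y. T. Lee, "Metrical task systems on trees via mirror descent and unfair gluing," in *Proc. SODA*, 2019.

[8] N. Bansal and C. Coester, "Online metric allocation," arXiv:2111.15169, 2021.

[9] S. Bhattacharya, N. Buchbinder, R. Levin, and T. Saranurak, "Chasing positive bodies," arXiv:2304.01889, 2023.

[10] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Commun. ACM*, vol. 28, no. 2, 1985.

[11] N. Young, "On-line caching as cache size varies," in *Proc. SODA*, 1991.

[12] M. Bienkowski et al., "Online tree caching," arXiv:1602.08563, 2016.

[13] J. Dallot, A. Jafari Fesharaki, M. Pacut, and S. Schmid, "Dependency-aware online caching," arXiv:2401.17146, 2024.

[14] T. Qin and S. R. Etesami, "Optimal online algorithms for file-bundle caching and generalization to distributed caching," arXiv:2011.03212, 2020.

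[15] C. Coester, R. Levin, J. Naor, and O. Talmon, "Competitive algorithms for block-aware caching," arXiv:2205.12249, 2022.

[16] W. M. Koolen, M. K. Warmuth, and J. Kivinen, "Hedging structured concepts," in *Proc. COLT*, 2010.

[17] N. Buchbinder, S. Chen, and J. Naor, "Competitive analysis via regularization," in *Proc. SODA*, 2014.

[18] J. Katz and L. Trevisan, "On the efficiency of local decoding procedures for error-correcting codes," in *Proc. STOC*, 2000.

[19] A. Ghodsi et al., "Dominant resource fairness: Fair allocation of multiple resource types," in *Proc. NSDI*, 2011.
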